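\documentclass[oneside,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Sharp Cost Rates with Long Delays]{Sharp Cost Rates in Bulinskaya's \\ Inventory Management Problem \\ When Deliveries Face Long Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Bulinskaya's inventory model an order is filled at once with probability $q$, and otherwise it is one period late. If a late order is $N$ periods late, then orders can cross and the optimal policy is unknown. For bounded, nonconstant, i.i.d.\ demands, we find the optimal long-run average holding and backlog cost up to constant factors, uniformly in $q$ and $N$. For fixed $q$ it is bounded if $q>1/2$, of order $\log N$ if $q=1/2$, and of order $\sqrt N$ if $q<1/2$. The logarithm comes from the planar matching problem of Ajtai, Koml\'os and Tusn\'ady. We also find the exact order of the optimal cost for every delay $N\xi$, where $\xi$ is a fixed, bounded, nonnegative integer random variable. The possible orders are $1$, $\log N$, $N^{(m-1)/(2m-1)}$ for $m=2,3,\ldots$, and $\sqrt N$. The zeros of the generating function of $\xi$ decide among them.
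\end{abstract}

\maketitle

\section{Putting a Price on a Delay}\label{se:intro}

A manager whose supplier is sometimes late would like to know how much the lateness must cost. In the model of \citet{Bul64} the question is well in hand. A late order is late by just one period, so no order overtakes another, and a base-stock policy is optimal. This structure let \citet{AS16} go further and prove a central limit theorem for the realized cost.

With longer independent delays, orders can cross. The state must then record all of the outstanding orders, the reduction to one variable of \citet{Kap70} fails, and the optimal policy is unknown. Much of the literature keeps the base-stock rule and studies its performance \citep{Zal78,RBT01}. When delays are of order $N$, that rule has a cost of order $\sqrt N$.

It is known that one can do better. \citet{DMWW16} reduce the inventory variance by damping the orders. \citet{SW22} prove a much larger saving in a continuous-time model where each unit has its own exponential delay: as the demand rate $r$ grows, the cost can be made $o(\sqrt r)$. For the periodic model used here, \citet{Wang26} gives effective heuristics, together with lower bounds that become tight as the \emph{shortest} delay grows. These works do not identify the order of the optimal cost when the \emph{spread} of the delay grows. Our aim is to do so for Bulinskaya's two-point law and, more generally, for every delay that is a bounded random multiple of one long interval.

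\subsection{Bulinskaya's Model with Longer Delays}

The demands $D_1,D_2,\ldots$ are i.i.d.\ with values in a bounded interval $[0,J]$, mean $\mu$, and variance $\sigma^2>0$. The delays $T_1,T_2,\ldots$ are i.i.d.\ copies of a nonnegative integer random variable $T$, and they are independent of the demands. In period $t$ the manager orders a real quantity $Q_t\ge0$, and the whole order is delivered in period $t+T_t$. We start with no stock and no outstanding orders, so the net inventory at the end of period $t$ is
\[
X_t=\sum_{i\le t}Q_i\1(i+T_i\le t)-\sum_{i\le t}D_i .
\]
Let $\F_t$ be generated by the demands through period $t$ and the events $\{i+T_i=s\}$ with $s\le t$. A \emph{policy} is any nonnegative sequence for which $Q_t$ is $\F_{t-1}$-measurable. In particular, the manager is not told when an outstanding order will arrive.

For fixed rates $c_h,c_p>0$, the optimal average carrying cost is
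\[
g(T)=\inf_{\text{policies}}\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E[c_hX_t^++c_pX_t^-].
\]
We leave out the proportional ordering cost, which is paid on a long-run volume that the demand dictates. When $T\in\{0,1\}$, these are Bulinskaya's dynamics.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if this holds in both directions. Constants may always depend on $c_h$, $c_p$ and the law of the demand. They never depend on $N$.

\subsection{A Phase Transition}

\begin{theorem}[Cost of a Two-Point Delay]\label{th:two}
If $\P(T=0)=q$ and $\P(T=N)=1-q$, then uniformly for $N\ge1$ and $q\in[0,1]$ one has
\[
g(T)\asymp\sqrt{N(1-2q)^+}+\log\Big(2+\min\big\{N,\,|1-2q|^{-1}\big\}\Big).
\]
\end{theorem}

Thus, when a fair coin decides whether an order is late, the optimal cost is of order $\log N$, while the best base-stock policy costs order $\sqrt N$. The theorem also describes the whole passage through the critical point $q=1/2$.

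To see where the logarithm comes from, take $q=1/2$ and replace the deliveries by their means. Arrange time in rows by writing $t=nN+x$, and put $\tilde X(x,n)=(-1)^nX_t$ and $\tilde Q(x,n)=(-1)^n(Q_t-\mu)$. The inventory balance becomes
\[
\{\tilde X(x,n)-\tilde X(x-1,n)\}-\tfrac12\{\tilde Q(x,n)-\tilde Q(x,n-1)\}=(-1)^{n+1}(D_t-\mu).
\]
Inventory and orders are therefore the two components of a planar flow whose divergence is white noise. This is the situation of the matching theorem of \citet{AKT84}, where each component must be of order $\sqrt{\log N}$. Here nonnegativity keeps the orders bounded in mean, and the inventory has to pay both factors.

\subsection{A Classification of Lattice Delays}

Now let $T=N\xi$, where $\xi$ takes values in $\{0,1,\ldots,d\}$. One may think of a vessel that sails every $N$ periods, with $\xi$ counting the sailings that an order misses. We set
\[
p_k=\P(\xi=k)\qquad\text{and}\qquad P(w)=\sum_{k=0}^dp_kw^k .
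\]

\begin{theorem}[Cost of a Lattice Delay]\label{th:all}
Fix the law of $\xi$. If $P$ has no zero in $|w|<1$, let $m$ be the largest multiplicity of a zero on $|w|=1$, with $m=0$ if there is none. For $N\ge2$, and with constants that may depend on the law of $\xi$, one then has
\[
g(N\xi)\asymp
\begin{cases}
1&\text{if }m=0,\\
\log N&\text{if }m=1,\\
N^{(m-1)/(2m-1)}&\text{if }m\ge2.
\end{cases}
\]
If $P$ has a zero in $|w|<1$, then $g(N\xi)\asymp\sqrt N$.
\end{theorem}

Every rate occurs. For example, if an order passes through $m\ge2$ stages and each one independently holds it for $N$ periods with probability $1/2$, then $P(w)=2^{-m}(1+w)^m$. Two stages cost order $N^{1/3}$, and three cost order $N^{2/5}$.

The last assertion of Theorem \ref{th:all} is its elementary part. It reflects the classical principle that nonminimum-phase zeros limit what a controller can do \citep{QD93}; see \citet{CGHTZ26} for related uses of invertibility in supply chains. The substance of both theorems lies on and near the unit circle, where the answer depends on the constraint $Q_t\ge0$.

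Section \ref{se:back} collects some background. Sections \ref{se:dual} and \ref{se:match} prove the lower bounds. Section \ref{se:route} shows how to turn linear rules into feasible policies at the loss of only a constant factor, and Section \ref{se:filters} builds the linear rules. Section \ref{se:further} gives consequences for stochastic orders and for arbitrary delay laws.

\section{Background on Filters and Base-Stock Policies}\label{se:back}

Until Section \ref{se:further} we take $T=N\xi$ with $\xi\le d$; Theorem \ref{th:two} is the case $d=1$. Sequences vanish for $t\le0$. For a random sequence $y$ we set
\[
\av{y}=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E|y_t| .
\]
Since $c_h,c_p>0$, it suffices to estimate the infimum of $\av X$ over all policies.

We write $z$ for the lag operator, $(zy)_t=y_{t-1}$. A \emph{filter} is a rational function $K(z)$, possibly with complex coefficients, that has no pole in $|z|\le1$. It acts on sequences by convolution with its Taylor coefficients, and $\|K\|_1$, $\|K\|_2$ are the norms of those coefficients. Besides Parseval's identity and the bound $\av{Ky}\le\|K\|_1\av y$, we use two facts. If $\epsilon$ is a martingale difference sequence with $\E\epsilon_t^2\le\nu$ for all $t$, then
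\begin{equation}\label{eq:orth}
\E|(K\epsilon)_t|^2\le\nu\|K\|_2^2 .
\end{equation}
If the polynomial $b$ is supported on at most $N$ consecutive lags, then
\begin{equation}\label{eq:prod}
\|b(z)K(z^N)\|_2=\|b\|_2\|K\|_2 .
\end{equation}
We also recall that a sum $S$ of independent centered complex variables $W_i$ satisfies
\begin{equation}\label{eq:mom}
\E|S|^4\le3(\E|S|^2)^2+\sum_i\E|W_i|^4
\quad\text{and}\quad
\E|S|\ge\frac{(\E|S|^2)^{3/2}}{(\E|S|^4)^{1/2}} .
\end{equation}

The base-stock policy with level $s$ takes $Q_1=s$ and $Q_t=D_{t-1}$ for $t\ge2$. For large $t$ it gives
\[
X_t=s-D_t-\sum_{j=0}^{dN-1}D_{t-j-1}\1(T_{t-j}>j).
\]
The summands are independent and bounded, so by \eqref{eq:mom} the best level has a cost of order $\sqrt N$ whenever $p_0<1$. Also, under any policy $D_t$ is independent of $X_t+D_t$, so $\E|X_t|\ge\inf_x\E|x-D_1|>0$. Hence
\begin{equation}\label{eq:easy}
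1\lesssim g(N\xi)\lesssim\sqrt N,
\end{equation}
with constants that depend on $\xi$ only through $d$. This gives the upper bound in the last case of Theorem \ref{th:all}, and it lets us assume from now on that $N$ is large.

\section{Step One: Lower Bounds from Test Functions}\label{se:dual}

Fix a policy with $\av X<\infty$. We first note that
\begin{equation}\label{eq:rate}
\av Q\le\mu .
\end{equation}
Indeed, for $n'\ge n+dN$ we have $\sum_{t\le n}\E Q_t\le\mu n'+\E|X_{n'}|$. For fixed $\delta>0$, we can choose $n'\le(1+\delta)n$ so that $\E|X_{n'}|$ stays bounded as $n\to\infty$.

For a sequence $f$ and $t\in\Z$, put $(\cP f)_t=\sum_kp_kf_{t+kN}$.

\begin{lemma}\label{lm:dual}
Let $f_1,\ldots,f_n$ be complex functions of $D_1,\ldots,D_n$, and let $f_t=0$ for all other $t$. If finitely supported deterministic sequences $a$ and $b$ satisfy $|f_{t+1}-f_t|\le a_t$ and $|(\cP f)_t|\le b_t$, then
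\[
\Big|\E\sum_tf_t(D_t-\mu)\Big|\le2\av X\sum_ta_t+2\mu\sum_{t\ge1}b_t .
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $f-\E f$ leaves the left side unchanged and at most doubles $a$ and $b$, so we take $\E f_t=0$. For $s\ge1$, let $f^s_t$ be $f_{t-s}$ evaluated at $D_{s+1},\ldots,D_{s+n}$. Multiplying the increments of $X$ by $f^s$ and summing by parts gives
\[
\sum_tf^s_tD_t=\sum_iQ_if^s_{i+T_i}+\sum_t(f^s_{t+1}-f^s_t)X_t .
\]
The delay $T_i$ is independent of the pair formed by $Q_i$ and the whole demand sequence, so $\E[Q_if^s_{i+T_i}]=\E[Q_i(\cP f^s)_i]$. For $i\le s$ this is zero, because $f^s$ is centered and independent of $Q_i$. Therefore
\[
\Big|\E\sum_tf_t(D_t-\mu)\Big|\le\sum_{t\ge1}b_t\,\E Q_{s+t}+\sum_ta_t\,\E|X_{s+t}| .
\]
We now average over $s$ and use \eqref{eq:rate}.
\end{proof}

Let $\varphi$ be a deterministic sequence with finite support in $\{1,2,\ldots\}$, and set $S=\sum_t\varphi_t(D_t-\mu)$. Take $f=\varphi\,\overline S/|S|$, with $f=0$ if $S=0$. Lemma \ref{lm:dual} and \eqref{eq:mom} give
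\begin{equation}\label{eq:det}
\|\varphi\|_2\lesssim\av X\sum_t|\varphi_{t+1}-\varphi_t|+\sum_{t\ge1}|(\cP\varphi)_t| .
\end{equation}
Here and in the next section we write $t=nN+x$ with $1\le x\le N$.

\subsection{A Zero Inside the Disc}

Suppose that $P(\zeta)=0$ and $|\zeta|<1$. Take $\varphi_t=\zeta^n$ for $0\le n\le R$, with $0^0=1$, and $\varphi_t=0$ otherwise. For $t\ge1$ we have $(\cP\varphi)_t=0$ except in the last $d$ rows, whose contribution vanishes as $R\to\infty$. The total variation of $\varphi$ is at most $2/(1-|\zeta|)$, and $\|\varphi\|_2^2\to N/(1-|\zeta|^2)$. By \eqref{eq:det},
\begin{equation}\label{eq:inside}
\av X\gtrsim\sqrt{N(1-|\zeta|)} .
\end{equation}
This completes the last case of Theorem \ref{th:all}. For the two-point law with $q<1/2$ we have $\zeta=-q/(1-q)$, so $\av X\gtrsim\sqrt{N(1-2q)}$.

\subsection{A Multiple Zero on the Circle}

Suppose that $|\zeta|=1$ and that $\zeta$ is a zero of multiplicity $m\ge2$. Fix a smooth nonzero function $\chi$ supported in $(0,1)$, and take $\varphi_t=\zeta^n\chi(n/R)$ with $R$ large. Since $\sum_kp_k\zeta^kk^j=0$ for $0\le j<m$, Taylor's formula gives $|(\cP\varphi)_t|\lesssim R^{-m}$. Thus \eqref{eq:det} reads
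\[
\sqrt{RN}\lesssim R\av X+NR^{1-m}.
\]
For $R=AN^{1/(2m-1)}$ with a large constant $A$, the last term is absorbed by the left side. We obtain $\av X\gtrsim\sqrt{N/R}\asymp N^{(m-1)/(2m-1)}$, as required.

\section{Step Two: The Logarithmic Lower Bound}\label{se:match}

For a simple zero, the test function must respond to the demands on all scales. We need a lattice form of the lower bound of \citet{AKT84}. The proof below follows the Poisson equation approach of \citet{AST19}, with a Lipschitz truncation in the manner of \citet{AF84}.

\begin{lemma}\label{lm:AKT}
Let $\Omega=\{1,\ldots,M\}^2$ with $M\ge2$. Let $W_v$, $v\in\Omega$, be independent centered complex variables with $\E|W_v|^2=1$ and $\E|W_v|^4\le C_0$. There is a function $H:\Z^2\to\mathbb C$, determined by $W$, that vanishes off $\Omega$, changes by at most one along each lattice edge, and satisfies
\[
\Big|\E\sum_vH_vW_v\Big|\ge cM^2\sqrt{\log M},
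\]
where $c>0$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Let $U$ solve the discrete equation $-\Delta U=\overline W$ on $\Omega$, with $U=0$ off $\Omega$. For every $F$ that vanishes off $\Omega$, summation by parts over the edges $e$ gives
\begin{equation}\label{eq:parts}
\sum_vF_vW_v=\sum_e\nabla_eF\,\overline{\nabla_eU}.
\end{equation}
The normalized eigenfunctions $\phi_k$, $k\in\Omega$, of $-\Delta$ are products of sines. The eigenvalues satisfy $\lambda_k\asymp|k|^2/M^2$, and $|\nabla_e\phi_k|\lesssim\sqrt{\lambda_k}/M$. Hence
\begin{equation}\label{eq:green}
\E\sum_vU_vW_v=\sum_k\frac1{\lambda_k}\asymp M^2\log M,
\qquad
\E|\nabla_eU|^2=\sum_k\frac{|\nabla_e\phi_k|^2}{\lambda_k^2}\lesssim\log M .
\end{equation}
By \eqref{eq:mom} we also have $\E|\nabla_eU|^4\lesssim\log^2M$.

Let $\gamma(v)$ be the largest value of $|\nabla_eU|$ over the edges at $v$. Let $\gamma^*(v)$ be the supremum of the averages of $\gamma$ over the lattice squares centered at $v$. The Hardy--Littlewood inequality in $\ell^4(\Z^2)$ gives
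\[
\E\sum_v\gamma^*(v)^4\lesssim\E\sum_v\gamma(v)^4\lesssim M^2\log^2M .
\]
For $\lambda>0$, set $\mathcal B=\{v\in\Omega:\gamma^*(v)>\lambda\}$. We claim that $U$ is $C\lambda$-Lipschitz on $\Z^2\setminus\mathcal B$.

Take $v\in\Omega\setminus\mathcal B$, and let $S$ be the square of radius $r\ge1$ about $v$. Join $v$ to each point of $S$ by a shortest lattice path that follows the straight segment. A site at distance $j$ from $v$ lies on at most $Cr^2/(1+j)$ of these paths. Summing over dyadic annuli, we find
\[
\frac1{|S|}\sum_{v'\in S}|U_v-U_{v'}|\lesssim\sum_{v'\in S}\frac{\gamma(v')}{1+|v-v'|}\lesssim r\lambda .
\]
If two points of $\Omega\setminus\mathcal B$ are at sup-norm distance $r$, then their squares of radius $r$ share a fixed fraction of their sites, so their values differ by at most $Cr\lambda$. If $v$ is at distance $r$ from a point outside $\Omega$, then $U$ vanishes on a fixed fraction of the square of radius $2r$ about $v$, so $|U_v|\le Cr\lambda$. This proves the claim.

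Extend the real and imaginary parts of $U$ from $\Z^2\setminus\mathcal B$ by McShane's formula. This gives a $C'\lambda$-Lipschitz function $\tilde U$, and $\nabla(U-\tilde U)$ vanishes on all edges that do not touch $\mathcal B$. By \eqref{eq:parts},
\[
\E\Big|\sum_v(U_v-\tilde U_v)W_v\Big|
\lesssim\E\sum_{v\in\mathcal B}\gamma^*(v)^2
\lesssim\lambda^{-2}M^2\log^2M .
\]
For $\lambda=A\sqrt{\log M}$ with $A$ large, this is at most half of the first quantity in \eqref{eq:green}. We then take $H=\tilde U/(C'\lambda)$.
\end{proof}

\begin{proposition}\label{pr:log}
If $|\zeta|=1$ and $1\le M\le\min\{\sqrt N,\,1/|P(\zeta)|\}$ is an integer, then every policy has $\av X\gtrsim1+\log M$. The constant depends on $\xi$ only through $d$.
\end{proposition}

\begin{proof}
By \eqref{eq:easy} we may take $M$ large. Let $B\le\log M$ be a positive integer, so that $(2M+1)B\le N$. Apply Lemma \ref{lm:AKT} to
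\[
W_{(j,n)}=\frac{\zeta^n}{\sigma\sqrt B}\sum_{(2j-1)B<x\le2jB}(D_{nN+x}-\mu),\qquad 1\le j,n\le M .
\]
Define $\tilde H(x,n)$ to be $H_{(j,n)}$ on $[(2j-1)B,2jB]$ for each integer $j$, and interpolate linearly in $x$ between these intervals. Set $f_{nN+x}=B\zeta^n\tilde H(x,n)$ for $1\le x\le N$. The demands that do not appear in $W$ are independent of $f$, so
\[
\Big|\E\sum_tf_t(D_t-\mu)\Big|=\sigma B^{3/2}\Big|\E\sum_vH_vW_v\Big|\gtrsim B^{3/2}M^2\sqrt{\log M}.
\]
We have $|f_{t+1}-f_t|\le1$. Since $|\tilde H|\le M$ and $|\tilde H(x,n+k)-\tilde H(x,n)|\le k$, we also have
\[
|(\cP f)_t|=B\Big|\sum_kp_k\zeta^k\tilde H(x,n+k)\Big|\le B(|P(\zeta)|M+d)\le B(1+d).
\]
Both sequences vanish outside a deterministic set of $O(BM^2)$ times. Lemma \ref{lm:dual} now gives $\av X\ge c\sqrt{B\log M}-CB$. To finish, take $B=\lfloor\delta\log M\rfloor$ for a small constant $\delta>0$.
\end{proof}

If $P$ has a zero on the circle, we take $M=\lfloor\sqrt N\rfloor$ and get $\av X\gtrsim\log N$. For the two-point law we take $\zeta=-1$, where $|P(\zeta)|=|1-2q|$. Together with Section \ref{se:dual} and \eqref{eq:easy}, this proves all of the lower bounds in Theorems \ref{th:two} and \ref{th:all}.

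\section{Step Three: From Linear Rules to Feasible Policies}\label{se:route}

Suppose that a shock $e$ is answered by adding $Ke$ to the orders, where $K$ is a filter with $K(1)=1$. On average, the resulting inventory error is $-h_Ke$, where
\[
h_K(z)=\frac{1-P(z^N)K(z)}{1-z}
\]
is the \emph{residual} of $K$. The trouble is that such a rule can call for negative orders. If one makes $K$ so gentle that this almost never happens, one loses the sharp rates.

We use instead a hierarchy of filters, each gentler than the last, and we hand each shock to the first one that has room for it. The idea of retreating to a gentler rule near a constraint is familiar from saturated control \citep{Teel92}. The task is also akin to the matching theorem of \citet{Shor91}, where one coordinate of the displacement is bounded uniformly and the other on average. What we need is a causal construction, and it rests on a maximum principle for the following class of filters.

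A \emph{brick} is a product $GF$ of two filters, where $F=b/(1-\kappa)$ for polynomials $b$ and $\kappa$ such that
\[
b(0)=\kappa(0)=0,\qquad\deg b\le n,\qquad\|\kappa\|_1\le1 .
\]
Its \emph{load} is $\|G\|_1\{\|F\|_2+n\|(1-z)F\|_2\}$. A finite sum of nonzero bricks with loads $\lambda_i$ is said to have load $(\sum_i\lambda_i^{2/3})^{3/2}$.

\begin{proposition}\label{pr:route}
Suppose that for each $\eta\in[N^{-1/4},1]$ there is a sum of bricks $K$ with $K(1)=1$, load at most $\eta$, and $\|h_K\|_2\le\Gamma/\eta$. Then $g(N\xi)\lesssim1+\Gamma$. The constant depends on $\xi$ only through $d$.
\end{proposition}

We first treat one stream of shocks.

\begin{lemma}\label{lm:route}
Assume the hypothesis of Proposition \ref{pr:route}, and fix $a\in(0,1]$. There is a rule that assigns to each real martingale difference sequence $e$ with $|e_t|\le1$ a real sequence $u$, with $u_t$ a function of $e_1,\ldots,e_{t-1}$, such that
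\[
|u_t|\le2a,\qquad P(z^N)u=e-(1-z)y,\qquad\av y\le C(a,d)(1+\Gamma).
\]
The bound on $u_t$ holds for every input with $|e_s|\le1$ for $s<t$.
\end{lemma}

\begin{proof}
Put $a_j=2^{-j}a$ and $\eta_j=2^{-5}a_j$. Let $j_*\ge0$ be the number of $j\ge1$ with $\eta_j\ge N^{-1/4}$, and for $1\le j\le j_*$ let $K_j$ be the filter that the hypothesis provides for $\eta_j$. At time $t$ each of these levels is declared open or closed, on the basis of $e_1,\ldots,e_{t-1}$. The shock $e_t$ goes to the first open level. If all are closed, it goes to level $j_*+1$.

Let $\epsilon^j_t$ equal $e_t$ if the shock goes to level $j$, and zero otherwise. Each $\epsilon^j$ is a martingale difference sequence. Let $\nu_j$ be the supremum over $t$ of the probability that all levels before $j$ are closed at time $t$. Then $\nu_1=1$ and $\E(\epsilon^j_t)^2\le\nu_j$.

\smallskip
\emph{When a level is open.} Fix $j\le j_*$. Let $K_j$ have bricks $G_iF_i$ with loads $\lambda_i$ and degree bounds $n_i$, and let $\Lambda\le\eta_j$ be its load. Give brick $i$ the budget $\beta_i=a_j(\lambda_i/\Lambda)^{2/3}$. Then
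\begin{equation}\label{eq:budget}
\sum_i\beta_i=a_j,\qquad\sum_i\frac{\lambda_i^2}{\beta_i^2}=\frac{\Lambda^2}{a_j^2}\le2^{-10}.
\end{equation}
Put $\theta_i=\beta_i/\|G_i\|_1$. Let $v^{i,t}$ be the result of applying $F_i$ to the sequence $\epsilon^j$ with all terms after time $t$ set to zero. Level $j$ is \emph{open} at time $t$ if
\begin{equation}\label{eq:open}
|v^{i,t-1}_s|\le\theta_i/2\qquad\text{for all $i$ and all $t<s\le t+n_i$}.
\end{equation}

\smallskip
\emph{The maximum principle.} We show by induction on $t$ that $|v^{i,t}_s|\le\theta_i$ for all $s$. Nothing changes at time $t$ unless the level is open, so suppose that it is. For $s\le t$ the value is unchanged, since $F_i(0)=0$. For $t<s\le t+n_i$ it changes by at most $\|F_i\|_2$, which is at most $\theta_i/2$ by \eqref{eq:budget}, and \eqref{eq:open} gives the bound. For $s>t+n_i$ the numerator of $F_i$ contributes nothing, so $v^{i,t}_s=(\kappa_iv^{i,t})_s$. Since $\kappa_i(0)=0$ and $\|\kappa_i\|_1\le1$, the bound follows by a second induction, on $s$. Consequently,
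\begin{equation}\label{eq:sure}
|(K_j\epsilon^j)_t|\le\sum_i\|G_i\|_1\theta_i=a_j\qquad\text{for all }t.
\end{equation}

\smallskip
\emph{A level is seldom closed.} The maximum of $|v^{i,t-1}_s|$ over the window in \eqref{eq:open} is at most its first value plus the sum of the absolute increments. By \eqref{eq:orth}, its $L^2$ norm is at most
\[
\sqrt{\nu_j}\,\{\|F_i\|_2+n_i\|(1-z)F_i\|_2\}=\sqrt{\nu_j}\,\lambda_i/\|G_i\|_1 .
\]
By Chebyshev's inequality and \eqref{eq:budget}, level $j$ is closed with probability at most $2^{-8}\nu_j$. Hence $\nu_j\le2^{-8(j-1)}$ for $j\le j_*+1$.

Now $P(z^N)K_j\epsilon^j=\epsilon^j-(1-z)h_{K_j}\epsilon^j$, and \eqref{eq:orth} gives
\begin{equation}\label{eq:flux}
\sum_{j\le j_*}\av{h_{K_j}\epsilon^j}\le\sum_{j\ge1}2^{-4(j-1)}\,\frac{\Gamma}{\eta_j}\le\frac{C\Gamma}a .
\end{equation}

\smallskip
\emph{The last level.} Write $\epsilon=\epsilon^{j_*+1}$ and $\nu=\nu_{j_*+1}$. Since $\eta_{j_*+1}<N^{-1/4}$, we have $\nu\le C(a)N^{-2}$. Start from $S_0=0$, let $r_t$ be the point of $[-a,a]$ nearest to $S_{t-1}$, and put $S_t=S_{t-1}-r_t+\epsilon_t$. Then
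\[
\E S_t^2\le\E S_{t-1}^2-\E|S_{t-1}r_t|+\nu,
\]
so the time averages of $\E|S_{t-1}r_t|$ are at most $\nu$. Since $r_t^2\le|S_{t-1}r_t|$ and $|S_{t-1}|\le|r_t|+|S_{t-1}r_t|/a$, we get $\av r\le\sqrt\nu$ and $\av S\le\sqrt\nu+\nu/a$. The polynomial $V=(1-P(z^N))/(1-z)$ has $\|V\|_1\le dN$, and so
\[
P(z^N)r=\epsilon-(1-z)(S+Vr),\qquad\av{S+Vr}\le C(a,d).
\]

Finally, take $u=r+\operatorname{Re}\sum_{j\le j_*}K_j\epsilon^j$. The last display, \eqref{eq:sure} and \eqref{eq:flux} give the assertions of the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:route}]
We split the randomness of the deliveries into at most $d$ streams of shocks. Write $T_i=N\xi_i$. For each $k\ge0$ with $\P(\xi>k)>0$, set
\[
I_{i,k}=\1(\xi_i=k)-\P(\xi=k\mid\xi\ge k)\1(\xi_i\ge k),
\qquad
R_k(w)=1-\E[w^{\xi-k}\mid\xi>k].
\]
Reveal the events $\{\xi_i=0\},\{\xi_i=1\},\ldots$ in turn, and sum the changes in the conditional expectation of $w^{\xi_i}$. This gives
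\[
w^{\xi_i}=P(w)+\sum_kI_{i,k}w^kR_k(w).
\]
Hence any order sequence $Q$ produces the delivery sequence
\begin{equation}\label{eq:deliv}
P(z^N)Q+\sum_kR_k(z^N)M^k,\qquad\text{where }M^k_t=Q_{t-kN}I_{t-kN,k}.
\end{equation}
For a bounded policy, each $M^k$ is a martingale difference sequence for $\{\F_t\}$. Also $\|R_k\|_1\le2$.

Take $a=\mu/\{2(J+4\mu d)\}$. Let $(u,y)$ be the sequences that Lemma \ref{lm:route} assigns to $(D-\mu)/J$, and let $(u^k,y^k)$ be those that it assigns to $M^k/(2\mu)$. For $t\ge1$ we order
\[
Q_t=\mu+Ju_t-2\mu\sum_k\big(R_k(z^N)u^k\big)_t .
\]
This is a valid recursive definition, since $Q_t$ uses only shocks from before period $t$. If the earlier orders lie in $[0,2\mu]$, then the earlier normalized shocks are bounded by one, and so $|Q_t-\mu|\le2a(J+4\mu d)=\mu$. Thus $0\le Q_t\le2\mu$ for all $t$.

When we substitute in \eqref{eq:deliv} and subtract the demands, all of the shocks cancel. What remains is
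\[
X_t-X_{t-1}=-\mu\P(T\ge t)-(Y_t-Y_{t-1}),
\qquad
Y=Jy-2\mu\sum_kR_k(z^N)y^k .
\]
To cancel the first term, we add the quantity $\mu\E T$ to the first order and leave this addition out of the bookkeeping above. Then $X_t=-Y_t$ for $t>dN$, and $\av X\lesssim1+\Gamma$.
\end{proof}

\section{Step Four: Construction of the Filters}\label{se:filters}

For integers $\tau\ge1$, put
\[
A_\tau(z)=\frac{1+z+\cdots+z^{\tau-1}}{\tau}\qquad\text{and}\qquad b_\tau(z)=zA_\tau(z)^2 .
\]
The polynomial $b_\tau$ is a triangular probability kernel on the lags $1,\ldots,2\tau-1$. For $z=e^{i\omega}$ with $|\omega|\le\pi$, set $s(\omega)=\min\{1,1/(\tau|\omega|)\}$. We then have
\begin{equation}\label{eq:b}
|b_\tau|+\tau|1-z||b_\tau|\lesssim s(\omega)
\qquad\text{and}\qquad
|1-b_\tau|\lesssim\min\{1,\tau|\omega|\}.
\end{equation}

\subsection{Inverting One Linear Factor}

The exact inverse of $1-\alpha z^N$ repeats each shock every $N$ periods. The filter of the next lemma also spreads the shock at each repetition, with a kernel that has Cauchy tails. This damps the frequency $\omega$ at a rate proportional to $|\omega|$, so all dyadic scales share the burden equally. The kernel is positive, so the filter is a brick.

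\begin{lemma}\label{lm:simple}
Let $|\alpha|\le1$ and $|1-\alpha|\ge\delta>0$, and let $2\le\tau\le N/2$. Put
\[
\cL_\alpha=\log\big(2+\min\{N,(1-|\alpha|)^{-1}\}\big).
\]
There is a brick $K_\alpha$ with $K_\alpha(1)=1/(1-\alpha)$ and load $\lesssim\sqrt{\cL_\alpha/\tau}$ such that
\[
\Big\|\frac{1-(1-\alpha z^N)K_\alpha}{1-z}\Big\|_2\lesssim\sqrt{\tau\cL_\alpha},
\qquad
|K_\alpha(z)|\lesssim\frac1{|1-\alpha z^N|}\quad\text{for }|z|=1 .
\]
The constants depend only on $\delta$.
\end{lemma}

\begin{proof}
Let $\rho$ be the weighted average of the Fej\'er kernels $A_L(z)A_L(1/z)$ over $L=2^\ell\tau\le N/2$, $\ell\ge0$, with weights proportional to $2^{-\ell}$. It is a probability kernel on the lags $|j|<N/2$, and $0\le\rho\le1$ on the unit circle. For $L\ge2$ we have $1-|A_L(e^{i\omega})|^2\asymp\min\{1,L^2\omega^2\}$. Summing over $\ell$ shows that, for any fixed $c_0>0$,
\begin{equation}\label{eq:rho}
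1-\rho\lesssim\min\{1,\tau|\omega|\}\ \text{ for all }\omega,
\qquad
1-\rho\gtrsim\min\{1,\tau|\omega|\}\ \text{ for }|\omega|\ge c_0/N .
\end{equation}
Set
\[
\kappa=\alpha z^N\rho\qquad\text{and}\qquad K_\alpha=\frac{b_\tau}{1-\kappa}.
\]
Here $\kappa$ is a polynomial with $\kappa(0)=0$ and $\|\kappa\|_1\le1$. We have $|\kappa|<1$ on the closed disc except possibly at $z=1$, where $\kappa=\alpha\ne1$. Thus $K_\alpha$ is a brick, with $G=1$ and $n=2\tau$.

For $0\le r\le1$ one has $|1-re^{i\phi}|^2\asymp(1-r)^2+\sin^2(\phi/2)$. Therefore
\begin{equation}\label{eq:den}
|1-\kappa|^2\asymp(1-|\alpha|\rho)^2+\sin^2\{(N\omega+\arg\alpha)/2\}.
\end{equation}
Since $\rho\le1$, this gives the pointwise bound on $K_\alpha$. The other two bounds will follow from
\begin{equation}\label{eq:I}
I=\int_{-\pi}^{\pi}\frac{s(\omega)^2}{|1-\kappa(e^{i\omega})|^2}\,d\omega\lesssim\frac{\cL_\alpha}\tau .
\end{equation}

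To prove \eqref{eq:I}, choose $c_0$ so small that $|1-\kappa|\ge\delta/2$ for $|\omega|\le c_0/N$. This range contributes $O(1/N)$. Next take a dyadic range $x\le|\omega|\le2x$ with $x\ge c_0/N$. By \eqref{eq:rho}, on this range we have
\[
1-|\alpha|\rho\gtrsim\delta_x=1-|\alpha|+\min\{1,\tau x\}.
\]
The range is covered by $O(Nx)$ periods of the squared sine in \eqref{eq:den}, and the integral of $|1-\kappa|^{-2}$ over each is $O(1/(N\delta_x))$. So the range contributes $O(s(x)^2x/\delta_x)$ to $I$.

The ranges with $\tau x\ge1$, and those with $\tau x\le1-|\alpha|$, give geometric series with sum $O(1/\tau)$. There are $O(\cL_\alpha)$ other ranges, and each contributes $O(1/\tau)$. This proves \eqref{eq:I}.

By \eqref{eq:b}, the squared load of $K_\alpha$ is $O(I)$. Finally,
\[
1-(1-\alpha z^N)K_\alpha=\frac{(1-b_\tau)(1-\alpha z^N)+\alpha z^N(1-\rho)}{1-\kappa}.
\]
By \eqref{eq:b} and \eqref{eq:rho}, the numerator is $O(\tau|1-z|s(\omega))$. The squared norm in the lemma is therefore $O(\tau^2I)$.
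\end{proof}

We use Lemma \ref{lm:simple} in the following way. Suppose that $\cL_\alpha\le\cL\lesssim\log N$ and $\eta\in[N^{-1/4},1]$. Take $\tau=\lceil A\cL/\eta^2\rceil$ with a large constant $A$; this is allowed once $N$ is large. The load is then as small a multiple of $\eta$ as we like, and the norm in the lemma is $O(\cL/\eta)$.

\begin{proof}[Proof of the upper bound in Theorem \ref{th:two}]
Let $\cL=\log(2+\min\{N,|1-2q|^{-1}\})$. If $q\ge1/2$, then $P(w)=q(1-\alpha w)$ with $\alpha=-(1-q)/q$, and $\cL_\alpha\le\cL$. The filter $K=K_\alpha/q$ satisfies the hypothesis of Proposition \ref{pr:route} with $\Gamma\lesssim\cL$.

If $q<1/2$, we reflect the zero of $P$ in the circle. Put $\theta=q/(1-q)$ and $P^*(w)=(1-q)(1+\theta w)$, so that $P^*(w)-P(w)=(1-2q)(1-w)$ and $\cL_{-\theta}\le\cL$. For $K=K_{-\theta}/(1-q)$ we have
\[
h_K=\frac{1-P^*(z^N)K}{1-z}+(1-2q)\frac{1-z^N}{1-z}K .
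\]
The first term has norm $O(\cL/\eta)$. By the pointwise bound of Lemma \ref{lm:simple} and by \eqref{eq:prod}, the squared norm of the second is at most a constant times
\[
(1-2q)^2\Big\|\frac{1-z^N}{1-z}\cdot\frac1{1+\theta z^N}\Big\|_2^2=\frac{(1-2q)^2N}{1-\theta^2}\le(1-2q)N .
\]
So we can take $\Gamma\lesssim\cL+\sqrt{N(1-2q)}$. In both cases Lemma \ref{lm:simple} is used with $\delta=1$, so the constants do not depend on $q$.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{th:all}}

Suppose that $P$ has no zero in the open disc. Partial fractions give
\begin{equation}\label{eq:pf}
\frac1{P(w)}=G_0(w)+\sum_\zeta\sum_k\frac{c_{\zeta,k}}{(1-\bar\zeta w)^k}.
\end{equation}
Here $G_0$ is a filter, $\zeta$ runs over the zeros on the circle, and $k$ runs from one to the multiplicity of $\zeta$. No $\zeta$ equals one, since $P(1)=1$.

\smallskip
\emph{The cases $m=0$ and $m=1$.} With the filters of Lemma \ref{lm:simple}, take
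\[
K=G_0(z^N)K_0+\sum_\zeta c_{\zeta,1}K_{\bar\zeta}.
\]
Then $K(1)=1$. With $w=z^N$, we get from \eqref{eq:pf} that
\[
1-P(w)K=P(w)G_0(w)(1-K_0)+\sum_\zeta\frac{c_{\zeta,1}P(w)}{1-\bar\zeta w}\big\{1-(1-\bar\zeta w)K_{\bar\zeta}\big\}.
\]
The multipliers $P(w)G_0(w)$ and $P(w)/(1-\bar\zeta w)$ are bounded on the circle. So Proposition \ref{pr:route} applies with $\Gamma\lesssim1$ when $m=0$, and with $\Gamma\lesssim\log N$ when $m=1$.

\smallskip
\emph{The case $m\ge2$.} We separate each shock into dyadic scales and damp the fine scales more quickly. Let $2\le R\le\sqrt N$, and let $\tau_0$ be the power of two in $(N/4,N/2]$. Put
\[
\tau_\ell=2^{-\ell}\tau_0,\qquad R_\ell=2^{-\ell/2}R,\qquad r_\ell=1-1/R_\ell\qquad(0\le\ell\le\ell_*),
\]
where $\ell_*$ is the largest index with $R_{\ell_*}\ge2$. The $\tau_\ell$ are positive integers, and $\tau_{\ell_*}\asymp N/R^2$. Set $\psi_0=b_{\tau_0}$ and $\psi_\ell=b_{\tau_\ell}-b_{\tau_{\ell-1}}$ for $\ell\ge1$, and define
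\[
K=\sum_{\ell=0}^{\ell_*}\psi_\ell(z)\,\frac{P(r_\ell)}{P(r_\ell z^N)} .
\]
Then $K(1)=1$.

To bound the load, substitute $w=r_\ell z^N$ in \eqref{eq:pf}. This writes the $\ell$th summand as a bounded number of bricks. Each has $b=\psi_\ell$ and $n=4\tau_\ell$, each has $\kappa=r_\ell\bar\zeta z^N$ or $\kappa=0$, and each has $\|G\|_1\lesssim R_\ell^{m-1}$. The polynomials $\psi_\ell$ and $(1-z)\psi_\ell$ are supported on the lags $1,\ldots,N$, and their squared norms are $O(\tau_\ell^{-1})$ and $O(\tau_\ell^{-3})$. By \eqref{eq:prod}, each brick has squared load at most a constant times
\[
R_\ell^{2m-2}\cdot\frac{R_\ell}{\tau_\ell}\asymp\frac{R^{2m-1}}N\,2^{-\ell(m-3/2)} .
\]
Since $m\ge2$, these terms decay geometrically. The load of $K$ is thus $O(\sqrt{R^{2m-1}/N})$.

To bound the residual, put $E_\ell(w)=1-P(w)P(r_\ell)/P(r_\ell w)$, so that
\begin{equation}\label{eq:res}
1-P(z^N)K=1-b_{\tau_{\ell_*}}+\sum_\ell\psi_\ell(z)E_\ell(z^N).
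\end{equation}
The ratio $P(w)/P(r_\ell w)$ is the product, over all zeros $\zeta$ of $P$, of the factors
\[
1-\frac{(1-r_\ell)w}{\zeta-r_\ell w}.
\]
Since $|\zeta|\ge1$, each factor is bounded by two on the circle, and it differs from one by a filter with squared norm at most $1/R_\ell$. Also $P(r_\ell)=1-O(1/R_\ell)$. Hence $\|E_\ell\|_2^2\lesssim1/R_\ell$.

On a fixed complex neighborhood of $w=1$, each factor is $1+O(1/R_\ell)$, so $E_\ell=O(1/R_\ell)$ there. Since $E_\ell(1)=0$, Cauchy's estimate shows that $E_\ell(w)/(1-w)=O(1/R_\ell)$ near $w=1$. It follows that $\|E_\ell/(1-w)\|_2^2\lesssim1/R_\ell$ as well.

Now divide \eqref{eq:res} by $1-z$. The first term has squared norm at most $2\tau_{\ell_*}$. For $\ell\ge1$, the polynomial $\psi_\ell/(1-z)$ has degree less than $\min\{N,4\tau_\ell\}$ and coefficients in $[-1,1]$. By \eqref{eq:prod}, the $\ell$th term therefore has squared norm $O(\tau_\ell/R_\ell)$. The term with $\ell=0$ equals
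\[
\psi_0(z)\cdot\frac{1-z^N}{1-z}\cdot\frac{E_0(z^N)}{1-z^N},
\]
and $|\psi_0|\le1$ on the circle, so its squared norm is $O(N/R)$. In total,
\[
\|h_K\|_2\lesssim\frac{\sqrt N}R+\sqrt{\frac NR}\sum_{\ell\ge0}2^{-\ell/4}\lesssim\sqrt{\frac NR}.
\]

Given $\eta\in[N^{-1/4},1]$, take $R=(c\eta^2N)^{1/(2m-1)}$ with a small constant $c$. This lies in $[2,\sqrt N]$ for large $N$. The load is then at most $\eta$, and $\|h_K\|_2\lesssim N^{(m-1)/(2m-1)}/\eta$. Proposition \ref{pr:route} completes the proof of Theorem \ref{th:all}. \qed

\section{Further Connections and Open Problems}\label{se:further}

The condition on the zeros can often be checked by the classical Enestr\"om--Kakeya argument.

\begin{corollary}\label{cor:mono}
If $p_0\ge p_1\ge\cdots\ge p_d$, then $g(N\xi)\lesssim\log N$ for $N\ge2$. If in addition $p_0>p_1$, then $g(N\xi)\asymp1$. If $\xi$ is uniform on $\{0,\ldots,d\}$ with $d\ge1$, then $g(N\xi)\asymp\log N$.
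\end{corollary}

\begin{proof}
We have $(1-w)P(w)=p_0\{1-\Pi(w)\}$, where $\Pi$ is the generating function of the probabilities $(p_{k-1}-p_k)/p_0$, $k\ge1$. So $P$ has no zero in the open disc. At a zero on the circle, $w^k=1$ for all $k$ in the support of $\Pi$. Then $w\Pi'(w)=\Pi'(1)>0$, and the zero is simple. If $p_0>p_1$, we would have $w=1$, which is not a zero of $P$. In the uniform case, the nontrivial $(d+1)$st roots of unity are zeros.
\end{proof}

\citet{AS16} ask what stochastic orders can say about the costs of different policies. We do not settle that question, but Theorem \ref{th:all} shows how badly these orders can rank \emph{suppliers}. The law $(p_0,p_1,p_2)=(0.4,0.35,0.25)$ has bounded cost. Suppose that the supplier now guarantees, as in Bulinskaya's model, that a late order will come at the next opportunity. The law becomes $(0.4,0.6)$, which is stochastically smaller, and yet the optimal cost rises to order $\sqrt N$.

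The convex order does no better. The law $(0.4,0.3,0.2,0.1)$ has mean one and bounded cost, while the constant $\xi=1$ costs order $\sqrt N$. This contrasts with the harmful effect of variability when orders do not cross \citep{Song94}.

The threshold $1/2$ also has a meaning beyond lattice delays.

\begin{corollary}\label{cor:half}
The supremum of $g(T)$ over all nonnegative integer delay laws with $\P(T=0)=q$ is finite if and only if $q>1/2$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{th:two}. For $q>1/2$, use the policy $Q_t=2\mu\1(X_{t-1}\le0)$. Let $Z_i$ count the $j<i$ with $j+T_j=i$. By looking back to the start of the current run of positive or of nonpositive inventory, we get
\[
|X_t|\le2\mu+\max_{s\le t}\max\Big\{\sum_{i=s}^t(2\mu Z_i-D_i),\ \sum_{i=s}^t\big(D_i-2\mu\1(T_i=0)\big)\Big\}.
\]
With $n=t-s+1$, the count $\sum_{i=s}^tZ_i$ is a sum of independent indicators with total mean at most $(1-q)n$. Both sums in the display have mean at most $-(2q-1)\mu n$. So there are $\theta,\theta'>0$, depending only on $q$ and the demand law, such that each sum $S$ satisfies $\E e^{\theta S}\le e^{-\theta'n}$. Summing over $n$ bounds $\E|X_t|$ uniformly in $t$ and in the law of $T$.
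\end{proof}

Several questions remain. Our theorems give orders of growth, and it is natural to ask whether $g(T)/\log N$ converges in the critical two-point model. One would also like to treat delays whose values are incommensurable multiples of $N$, where the polynomial $P$ is replaced by an almost periodic function. Finally, we have studied expected costs. A central limit theorem for the realized cost of an exactly optimal policy, with crossing orders, would carry the result of \citet{AS16} into the setting considered here.

\end{document}
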